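# A SHARP LOCALIZATION THRESHOLD FOR CHANGES OF PRIOR BASIS IN BAYESIAN INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how local the basis of a prior can be if the prior is to remain equivalent to a Gaussian prior on the Fourier basis, as the method of Madhuresh, Vadlamani and Apte requires in periodic deconvolution. On the circle, take variances $(1+k^2)^{-1/2-\delta}$, $\delta>0$, and a nonincreasing sequence $0<\ell_k\le 1/4$. Equivalence holds for some orthonormal basis whose $k$th element is supported in an arc of length $\ell_k$ if and only if $\sum(k\ell_k)^{-2}<\infty$. One smooth basis then works for every $\delta$. If $\ell_k=O(\sqrt{\log k/k})$, every prior with independent coefficients is singular to every centred nondegenerate stationary Gaussian measure. On tori of dimension at least two, supports in cubes of side $1/4$ already force this singularity.

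## 1. Introduction

In a linear inverse problem one recovers an element $u$ of a real Hilbert space $H$ from
$$y=Gu+n^{-1/2}Z,\tag{1}$$
where $G$ is compact and injective and $Z$ is white noise. A prior $\mu$ on $H$ yields a posterior $\mu_n^y$. The analysis is simplest for a *conjugate* prior, by which we mean a Gaussian prior diagonal in the eigenbasis $\{e_k\}$ of $G^*G$. For a periodic convolution this is the Fourier basis. In modelling, however, one often prefers basis functions with small supports.

Madhuresh, Vadlamani and Apte [12] connect the two situations by a change of measure. They move a conjugate prior to another orthonormal basis $\{\phi_k\}$, impose a trace class condition that makes the two priors equivalent, and use the density to transfer prior mass estimates. They show that the resulting bases are dense in the strong operator topology, and they include Meyer wavelets among their examples.

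We ask how far this approach can reach, and obtain three answers.

- The trace class condition allows very little. In any Hilbert space it forces $\sum_k k^{-1}\sin\angle(\phi_k,e_k)<\infty$ (Theorem 3.1).
- Equivalence allows much more. On the circle, with the variances of [12], nonincreasing support lengths $\ell_k\le1/4$ can be achieved exactly when $\sum(k\ell_k)^{-2}<\infty$ (Theorem 3.3). Thus lengths of order $k^{-1/2}(\log k)^a$ are possible for every $a>1/2$.
- For $a\le1/2$, no choice of independent coefficient laws or of a centred nondegenerate stationary Gaussian reference measure avoids singularity. The same holds for supports in cubes of side $1/4$ in dimension $d\ge2$, and for Meyer wavelets in every dimension (Theorem 3.2).

In particular, the assertion in [12, Section 3] that Meyer wavelets satisfy the trace class condition is incorrect. Our lower bounds concern the comparison of measures. They do not exclude good contraction rates for wavelet priors, which can be proved by other means [9].

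Section 2 contains the setting, the earlier work and a general lower bound, Lemma 2.4. In Section 3 we apply it, construct bases that match it, and draw the consequences for posteriors.

## 2. Equivalence and localization

### 2.1. Basic setup

All bases are real and orthonormal. *Gaussian* always means centred Gaussian with injective covariance. A *product prior* on $\{\phi_k\}$ is a Borel probability measure on $H$ under which the coordinates $\langle u,\phi_k\rangle$ are independent. The Gaussian priors of [12] are
$$\mu_{\phi,\delta}=N\Big(0,\sum_{k\ge1}\lambda_k^2\,\phi_k\otimes\phi_k\Big),\qquad \lambda_k=(1+k^2)^{-s/2},\quad s=\delta+\tfrac12,\quad\delta>0 .$$

On $H=L^2(\mathbb T^d)$, with $\mathbb T=\mathbb R/\mathbb Z$, write $\hat u(m)=\int u(x)e^{-2\pi i m\cdot x}dx$. A prior is *stationary* if it is invariant under every translation $T_h$ of the torus. The covariance of a stationary Gaussian prior is a Fourier multiplier $\tau_m^2$, with $\tau_m>0$ and $\sum\tau_m^2<\infty$.

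On the circle we take $e_1=1$, $e_{2m}=\sqrt2\cos2\pi mx$ and $e_{2m+1}=\sqrt2\sin2\pi mx$. The Sobolev norms are $\|u\|_t^2=\sum_m(1+4m^2)^t|\hat u(m)|^2$.

For covariances $R,C$ and $K\ge1$, write $R\approx_K C$ if
$$R=C^{1/2}(I+S)C^{1/2},\qquad\|S\|_{HS}\le K,\qquad I+S\ge K^{-1}I.\tag{2}$$
The Feldman–Hájek theorem [4] says that two Gaussian measures $N(0,R)$ and $N(0,C)$ are equivalent if (2) holds for some $K$, and mutually singular otherwise. We need three complements.

**(F1)** *If both measures dominate a common measure of mass $a>0$, then $K$ can be chosen to depend only on $a$.* Their Hellinger affinity is $\prod_j(2\sqrt{t_j}/(1+t_j))^{1/2}$, where the $t_j$ are the eigenvalues of $I+S$, and it is at least $a$. This confines the $t_j$ to a compact subset of $(0,\infty)$ and then bounds $\sum(t_j-1)^2$.

**(F2)** *For fixed $C$ and $K$, the set of $R$ satisfying (2) is convex and closed in the weak operator topology.* Closedness follows from weak compactness of Hilbert–Schmidt balls.

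**(F3)** *If $C_1\approx_KC_0$ and $C_2\approx_KC_1$, then $C_2\approx_{K'}C_0$, with $K'$ depending only on $K$.* Let $S_1,S_2$ be the two perturbations. Then $C_1^{1/2}=C_0^{1/2}B$ with $BB^*=I+S_1$, and $B(I+S_2)B^*=I+S_1+BS_2B^*$.

Suppose (2) holds, $R\phi_k=\sigma_k^2\phi_k$, and $Cf=\tau^2f$, where $f$ may be complex. Since $C\le KR$, the map $W\phi_k=\sigma_k^{-1}C^{1/2}\phi_k$ extends to a bounded operator. Evaluating $\langle R\phi_k,f\rangle$ by (2) gives
$$\langle SW\phi_k,f\rangle=\Big(\frac{\sigma_k}{\tau}-\frac{\tau}{\sigma_k}\Big)\langle\phi_k,f\rangle.\tag{3}$$

### 2.2. Changes of basis in infinite dimensions

Let $R$ and $C$ be the covariances of $\mu_{\phi,\delta}$ and $\mu_{e,\delta}$, and let $G^*Ge_k=\rho_k^2e_k$. Assumption 3.1 of [12] has two parts. The first is that $R=C^{1/2}(I+S)C^{1/2}$ with $S$ of trace class. The second, in our notation, is
$$g_N:=\max\Big\{\sum_k\rho_k^{-2}\langle h,e_k\rangle^2:\ h\in\operatorname{span}(\phi_1,\dots,\phi_N),\ \|h\|=1\Big\}=O(\rho_N^{-2}).\tag{4}$$

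**Example 2.1.** Rotate each plane $\operatorname{span}(e_{2j-1},e_{2j})$ through an angle $\vartheta_j$. On this plane $R-C$ has eigenvalues $\pm(\lambda_{2j-1}^2-\lambda_{2j}^2)\sin\vartheta_j$, so the corresponding block of $S$ has norm of order $|\sin\vartheta_j|/j$. The priors are therefore always equivalent, while $S$ is of trace class exactly when $\sum|\sin\vartheta_j|/j<\infty$.

Contraction rates for conjugate priors were obtained in [10], and the testing method of [12] extends that of Ray [16]. Other results for non-diagonal priors appear in [1, 9, 11, 15]. In particular, Gugushvili, van der Vaart and Yan [9] need only a two-sided comparison of $\|Gu\|$ with a negative norm of the prior's scale. Such comparisons give rates, but do not decide whether two priors or two posteriors are equivalent. Bolin and Kirchner [5] characterize equivalence for covariances that are powers of given elliptic operators. Here the eigenbasis itself is the unknown.

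Localized expansions of Matérn fields with independent coefficients are known when orthogonality in $L^2$ is dropped [2]. Local cosine bases were used to approximate Karhunen–Loève bases in [13]. The scale $k^{-1/2}$ is that of the wave packets and wave atoms of [17, 8], and uncertainty principles for whole bases go back at least to [6]. We know of no earlier criterion on the supports of an orthonormal basis for equivalence to a stationary measure.

### 2.3. Localization lemma

Let $\{\phi_k\}$ be a basis of $L^2(\mathbb T^d)$ and put $p_m(k)=|\hat\phi_k(m)|^2$. By Parseval's identity, $p_m$ is a probability vector in $k$ for each $m\in\mathbb Z^d$.

**Assumption 2.2.** There is $\kappa>0$ such that $\sum_k\sqrt{p_m(k)p_{m'}(k)}\ge\kappa$ for all but finitely many pairs of nearest neighbours $m,m'\in\mathbb Z^d$.

**Assumption 2.3.** The prior $\mu$ is a product prior on $\{\phi_k\}$, and $\nu$ is a stationary prior. At least one of them is Gaussian, and they are not mutually singular.

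Let $\sigma_k^2$ be the variance of $\langle u,\phi_k\rangle$ under $\mu$ if $\mu$ is Gaussian, and under $\nu$ otherwise. Thus $\sigma_k>0$ and $\sum\sigma_k^2<\infty$. For $d=1$ define
$$\Delta_k^2=\sum_{m\in\mathbb Z}\big(\sqrt{p_{m+1}(k)}-\sqrt{p_m(k)}\big)^2,\qquad I_j=\{k:\ j\le\log(1/\sigma_k)<j+1\},\qquad\Lambda_j=\sum_{k\in I_j}\Delta_k^2 .$$

**Lemma 2.4** (Localization lemma). *Under Assumptions 2.2 and 2.3, necessarily $d=1$. Moreover, there is $j_0$ such that $\Lambda_j>0$ for $j\ge j_0$ and $\sum_{j\ge j_0}\Lambda_j^{-1}<\infty$.*

**Remark 2.5.** The proof follows the idea of the Cramér–Rao inequality. Regard $m$ as a parameter and $k\sim p_m$ as an observation. Equivalence makes $\log\sigma_k$ a very accurate estimator of $\log\tau_m$, while localization makes neighbouring parameters hard to distinguish.

We first reduce to two Gaussian measures.

**Claim 2.6.** *Under Assumption 2.3, the measure $N(0,R)$ with $R=\sum\sigma_k^2\phi_k\otimes\phi_k$ is equivalent to a stationary Gaussian measure.*

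*Proof.* Suppose first that $\mu$ is Gaussian, so that $\mu=N(0,R)$. There are $c>0$ and a Borel set $E$ with $\nu(E)>0$ and $\mu\ge c\,\nu|_E$. Both $\mu$ and $T_h\mu$ dominate $c\,\nu|_{E\cap T_hE}$. Approximating $1_E$ in $L^1(\nu)$ by bounded continuous functions shows that $\nu(E\cap T_hE)\to\nu(E)$ as $h\to0$.

By (F1), $T_hRT_h^*\approx_KR$ for one $K$ and all small $h$. By (F3) this extends to all $h\in\mathbb T^d$ with a larger $K$. By (F2), the stationary covariance $\int T_hRT_h^*\,dh$ satisfies the same relation.

Otherwise $\nu=N(0,C)$ is Gaussian. Choose $c>0$ and $E$ with $\mu(E)>0$ and $\nu\ge c\,\mu|_E$. For a finite set $A$ of indices, let $\pi_A$ act on pairs $(u,u')$ by exchanging their coordinates in $A$. This map preserves $\mu\otimes\mu$. Hence both $\nu\otimes\nu$ and its image under $\pi_A$ dominate the restriction of $c^2\mu\otimes\mu$ to $(E\times E)\cap\pi_A(E\times E)$.

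Write $u=(x,z)$ according to $A$ and its complement. Two applications of Cauchy–Schwarz show that this common measure has mass
$$c^2\int1_E(x,z)1_E(x',z')1_E(x',z)1_E(x,z')\,d(\mu\otimes\mu)\ge c^2\mu(E)^4 .$$
Push forward by $(u,u')\mapsto(u-u')/\sqrt2$. The two measures become $\nu$ and $U_A\nu$, where $U_A$ changes the signs of the coordinates in $A$. By (F1), $U_ACU_A\approx_KC$ with $K$ independent of $A$.

The average of $U_ACU_A$ over $A\subset\{1,\dots,N\}$ converges weakly to $R$ as $N\to\infty$. Thus $R\approx_KC$ by (F2). $\square$

*Proof of Lemma 2.4.* Let $\tau_m^2$ be the multiplier of the stationary measure in Claim 2.6. Set
$$b_k=\log(1/\sigma_k),\qquad\beta_m=\log(1/\tau_m),\qquad v_m^2=\sum_kp_m(k)(b_k-\beta_m)^2 .$$
The operator $SW$ in (3) is Hilbert–Schmidt, and $|t-t^{-1}|\ge2|\log t|$ for $t>0$. Therefore
$$\sum_mv_m^2<\infty.\tag{5}$$
For all but finitely many neighbours $m,m'$, Assumption 2.2 and Cauchy–Schwarz give
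$$\kappa|\beta_m-\beta_{m'}|\le\sum_k\big(|b_k-\beta_m|+|b_k-\beta_{m'}|\big)\sqrt{p_m(k)p_{m'}(k)}\le v_m+v_{m'}.\tag{6}$$

*The case $d\ge2$.* By (5) and (6), the sum of $(\beta_m-\beta_{m'})^2$ over all edges of $\mathbb Z^d$ is finite. Restrict to a coordinate plane. Let $\bar\beta_r$ be the mean of $\beta$ on $D_r=\{(a,r-a):0\le a\le r\}$, and let $Q_r$ be the sum of $(\beta_m-\beta_{m'})^2$ over the edges from $D_r$ to $D_{r+1}$.

We use the standard Pólya urn coupling. From $(a,r-a)$, increase the first coordinate with probability $(a+1)/(r+2)$, and otherwise increase the second. This takes the uniform law on $D_r$ to the uniform law on $D_{r+1}$, and uses each edge with probability at most $1/(r+1)$. Hence
$$|\bar\beta_{r+1}-\bar\beta_r|\le\big(Q_r/(r+1)\big)^{1/2}.$$
Since $\sum Q_r<\infty$, we get $\bar\beta_r=O(\sqrt{\log r})$. Jensen's inequality gives $\sum_{m\in D_r}\tau_m^2\ge(r+1)e^{-2\bar\beta_r}\to\infty$, contradicting $\sum\tau_m^2<\infty$.

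*The case $d=1$.* As $m\to+\infty$ we have $\beta_m\to\infty$, and $\beta_{m+1}-\beta_m\to0$ by (6). For large $j$, let $m_j^+$ be the first $m\ge0$ with $\beta_m\ge j+2/3$. Let $m_j^-$ be the last earlier $m$ with $\beta_m\le j+1/3$. Then $m_j^-\to\infty$, so for large $j$,
$$j+\tfrac14\le\beta_m\le j+\tfrac34\qquad(m_j^-\le m\le m_j^+).$$
These intervals of frequencies are therefore disjoint. By (5), the numbers $\mathcal E_j=\sum_{m_j^-\le m\le m_j^+}v_m^2$ are summable.

Put $F_m=\sum_kp_m(k)b_k$. Since $|F_m-\beta_m|\le v_m$, we have $F_{m_j^+}-F_{m_j^-}\ge1/4$ for large $j$. For $m_j^-\le m<m_j^+$, inequality (6) gives
$$w_m^2:=\sum_k\big(p_m(k)+p_{m+1}(k)\big)(b_k-\beta_m)^2\lesssim v_m^2+v_{m+1}^2 .$$
Now consider
$$F_{m+1}-F_m=\sum_k\big(p_{m+1}(k)-p_m(k)\big)(b_k-\beta_m).$$
If $k\notin I_j$, then $|b_k-\beta_m|\ge1/4$, so these terms contribute at most $4w_m^2$. By Cauchy–Schwarz, the remaining terms contribute at most
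$$\sqrt2\,w_m\Big(\sum_{k\in I_j}\big(\sqrt{p_{m+1}(k)}-\sqrt{p_m(k)}\big)^2\Big)^{1/2}.$$
Summing over $m$ and applying Cauchy–Schwarz again yields $1\lesssim\mathcal E_j+\sqrt{\Lambda_j\mathcal E_j}$. Since $\mathcal E_j\to0$, for large $j$ we have $\Lambda_j>0$ and $\Lambda_j^{-1}\lesssim\mathcal E_j$. $\square$

## 3. Examples: localized priors

### 3.1. The trace class condition

We begin with the hypothesis used in [12]. Here $H$ and $\{e_k\}$ are arbitrary.

**Theorem 3.1.** *Suppose that the covariances $R$ of $\mu_{\phi,\delta}$ and $C$ of $\mu_{e,\delta}$ satisfy $R=C^{1/2}(I+S)C^{1/2}$ with $S$ of trace class. Then*
$$\sum_k\frac{d_k}{k}<\infty,\qquad d_k=\big(1-\langle\phi_k,e_k\rangle^2\big)^{1/2}.$$

*Proof.* We first check that the nonnegative operator $I+S$ is invertible. Let $\Pi_N$ be the orthogonal projection onto the span of $C^{1/2}\phi_1,\dots,C^{1/2}\phi_N$. Taking Gram determinants and using the min–max principle,
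$$\prod_{k\le N}\lambda_k^2=\det(I+\Pi_NS\Pi_N)\,\det\big(\langle C\phi_j,\phi_k\rangle\big)_{j,k\le N}\le\det(I+\Pi_NS\Pi_N)\prod_{k\le N}\lambda_k^2 .$$
Since $\Pi_N\to I$ strongly, $\Pi_NS\Pi_N\to S$ in trace norm. Hence $\det(I+S)\ge1$, and (2) holds.

The operator $X=SW$ in (3) is thus of trace class. Put $X_{mk}=\langle X\phi_k,e_m\rangle$. For $m\ne k$ let
$$a_{mk}=\frac1k\Big|\frac{\lambda_k}{\lambda_m}-\frac{\lambda_m}{\lambda_k}\Big|^{-1},\qquad r_{mk}=\frac{|\langle\phi_k,e_m\rangle|}{d_k},$$
with $r_{mk}=0$ if $d_k=0$. Then $\sum_{m\ne k}r_{mk}^2\le1$ for each $k$, and (3) gives
$$\sum_k\frac{d_k}k=\sum_{k}\sum_{m\ne k}|X_{mk}|\,a_{mk}r_{mk}.\tag{7}$$
We have $a_{mk}\le(sk|\log(m/k)|)^{-1}$. This is $O(|m-k|^{-1})$ for $m/2\le k\le2m$ and $O(k^{-1})$ otherwise. Hence $A^2:=\sup_m\sum_{k\ne m}a_{mk}^2$ is finite.

For unit vectors $x,z\in\ell^2$, Cauchy–Schwarz gives $\sum_{m\neq k}|x_m|a_{mk}\,|z_k|r_{mk}\le A$. Apply this to each term of the singular value decomposition of $X$. It follows that (7) is at most $A$ times the trace norm of $X$. $\square$

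For the bases of Example 2.1 this necessary condition is also sufficient. On the circle, a function $\phi_k$ supported in a set of measure $1/4$ has $d_k^2\ge1/2$. Under the trace class condition, the indices of such functions therefore satisfy $\sum1/k<\infty$.

### 3.2. Bases that are too local

**Theorem 3.2.** *Let $\{\phi_k\}$ be a basis of $L^2(\mathbb T^d)$ satisfying one of the following conditions.*

(a) *$d=1$, and for large $k$ the function $\phi_k$ is supported in an arc of length $O(\sqrt{\log k/k})$.*

(b) *$d\ge2$, and all but finitely many $\phi_k$ are supported in axis-parallel cubes of side $1/4$.*

(c) *It is the periodized Meyer wavelet basis, in any dimension.*

*Then a product prior on $\{\phi_k\}$ and a stationary prior are mutually singular whenever at least one of them is Gaussian.*

*Proof.* We first show that Assumption 2.2 holds, for any $d\ge1$, if all but finitely many $\phi_k$ are supported in cubes of side $1/4$. Let $m'$ be obtained from $m$ by adding $1$ to one coordinate, say the first. Divide the nonexceptional $\phi_k$ into four groups, supported respectively in the slabs $|x_1-a|\le1/4$, where $a\in\{0,\frac14,\frac12,\frac34\}$. Within one group, Bessel's inequality gives
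$$\sum_k\big|\hat\phi_k(m')-e^{-2\pi ia}\hat\phi_k(m)\big|^2\le\int_{-1/4}^{1/4}|e^{2\pi it}-1|^2dt=1-\frac2\pi .$$
The Fourier coefficients of the exceptional functions tend to zero. Therefore, as $|m|\to\infty$,
$$2-2\sum_k\sqrt{p_m(k)p_{m'}(k)}=\sum_k\big(\sqrt{p_m(k)}-\sqrt{p_{m'}(k)}\big)^2\le4-\frac8\pi+o(1).\tag{8}$$
So Assumption 2.2 holds with $\kappa=1/4$. Lemma 2.4 now proves (b).

If $d=1$ and $\phi_k$ is supported in an arc of length $\ell_k$ centred at $a$, then
$$\Delta_k\le\|(e^{-2\pi ix}-e^{-2\pi ia})\phi_k\|\le\pi\ell_k.\tag{9}$$
In case (a), this gives $\Delta_k^2\lesssim\log(k+1)/k$, a decreasing bound. Suppose that Assumption 2.3 holds. Since $\sum\sigma_k^2<\infty$, the sets $I_j,\dots,I_{2j-1}$ contain $O(e^{4j})$ indices in all. Hence $\Lambda_j+\dots+\Lambda_{2j-1}\lesssim j^2$. By Cauchy–Schwarz,
$$\Lambda_j^{-1}+\dots+\Lambda_{2j-1}^{-1}\gtrsim1$$
for every large $j$. This contradicts Lemma 2.4.

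In case (c), each of the $2^{Jd}$ translates at level $J$ of a mother wavelet $\psi$ has Fourier coefficients of modulus $2^{-Jd/2}|\hat\psi(2^{-J}m)|$. There are finitely many mother wavelets, and each $\hat\psi$ is Lipschitz with compact support. The middle expression in (8) is thus $O(\sum_{2^J\gtrsim|m|}4^{-J})=o(1)$, so Assumption 2.2 holds. This settles $d\ge2$. For $d=1$ the same formula gives $\Delta_k=O(1/k)$, and the argument for (a) applies. $\square$

### 3.3. The threshold on the circle

Fix $1/4\ge\ell_1\ge\ell_2\ge\dots>0$. Call a basis of $L^2(\mathbb T)$ *$\ell$-local* if every $\phi_k$ is supported in an arc of length $\ell_k$.

**Theorem 3.3.** *For each $\delta>0$ the following are equivalent.*

(i) $\sum_k(k\ell_k)^{-2}<\infty$.

(ii) *For some $\ell$-local basis, $\mu_{\phi,\delta}$ is equivalent to $\mu_{e,\delta}$.*

(iii) *There are a stationary prior and a Gaussian product prior on an $\ell$-local basis, the latter with standard deviations $\sigma_k\asymp k^{-\delta-1/2}$, which are not mutually singular.*

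*Under (i), a single $\ell$-local basis of $C^\infty$ functions satisfies (ii) for all $\delta>0$. For every real $t$ it also satisfies*
$$\sum_kk^{2t}\langle u,\phi_k\rangle^2\asymp\|u\|_t^2,\qquad u\in L^2(\mathbb T).\tag{10}$$

The construction has two stages. We first separate octaves sharply, using nonstationary wavelets whose filter length grows with the level, as in [7]. We then recombine the wavelets of each level by Malvar's lapped transform [14]. Such cascades are familiar from audio coding. The point here is to choose the scales so that the total error is Hilbert–Schmidt. Throughout, $N=2^J$.

**Claim 3.4.** *For all large $J$ there are real $C^\infty$ functions $\chi_J,\psi_J$, supported in arcs of length $O(N^{-11/20})$, with the following properties.*

(a) *For every large $J_0$, the translates of $\chi_{J_0}$ by multiples of $2^{-J_0}$, together with the translates of $\psi_J$ by multiples of $2^{-J}$ for $J\ge J_0$, form a basis.*

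(b) *The numbers $q_J(m)=N|\hat\psi_J(m)|^2$ sum to $1$ over each residue class modulo $N$.*

(c) *For every $A$, we have $q_J(m)\lesssim_A(N+|m|)^{-A}$ outside*
$$B_J=\{m:\ N/2-4N^{3/5}\le|m|\le N+4N^{3/5}\}.$$

*Proof.* Fix a nonzero real $w\in C_c^\infty(0,1)$. For large $j$ put $L_j=2^{9j/20}$, $\eta_j=2^{-2j/5}\le1/12$, and
$$K_j(\xi)=\frac{|\sum_{r\in\mathbb Z}w(r/L_j)e^{2\pi ir\xi}|^2}{\sum_{r\in\mathbb Z}w(r/L_j)^2},\qquad P_j=K_j*1_{[-1/4,1/4]},$$
with convolution on $\mathbb T$. The kernel $K_j$ has integral $1$. Poisson summation gives $K_j(\xi)\lesssim_AL_j(L_j|\xi|)^{-A}$ for $0<|\xi|\le1/2$. Since $L_j\eta_j=2^{j/20}$, the numbers $\epsilon_j=\int_{\eta_j\le|\xi|\le1/2}K_j$ are $O(2^{-Aj})$ for every $A$.

The function $P_j$ is an even nonnegative trigonometric polynomial of degree at most $L_j$, and
$$P_j(\xi)+P_j(\xi+\tfrac12)=1,\qquad P_j(\xi)\le\epsilon_j\ \text{ if }\operatorname{dist}(\xi,\mathbb Z)\ge\tfrac14+\eta_j.\tag{11}$$
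By the Fejér–Riesz theorem, $P_j=|H_j|^2$, where $H_j$ is a polynomial in $e^{-2\pi i\xi}$ of degree at most $L_j$, with real coefficients and $H_j(0)>0$. Bernstein's inequality gives
$$|1-H_j(2^{-j}m)|\le\epsilon_j+2\pi|m|L_j2^{-j},$$
which is summable in $j$. We can therefore define
$$\Phi_J(m)=\prod_{j>J}H_j(2^{-j}m),\qquad\Psi_J(m)=e^{-\pi im/N}\,\overline{H_{J+1}\big(\tfrac m{2N}+\tfrac12\big)}\,\Phi_{J+1}(m).$$
Set $\hat\chi_J=N^{-1/2}\Phi_J$ and $\hat\psi_J=N^{-1/2}\Psi_J$. These sequences have Hermitian symmetry, so $\chi_J$ and $\psi_J$ are real.

For $|m|\ge N$, let $j(m)>J$ be the index with $2^{-j(m)}|m|\in[1/3,2/3)$. Keeping only that factor, (11) gives
$$|\Phi_J(m)|^2\le\epsilon_{j(m)}\lesssim_A|m|^{-A}.\tag{12}$$
Thus both functions are smooth.

The partial products of $\Phi_J$ are Fourier coefficients of signed measures supported in $[0,\sum_{j>J}L_j2^{-j}]$. They converge pointwise and are bounded by $1$, so the measures converge as distributions. Hence $\chi_J$ is supported in an arc of length $O(N^{-11/20})$. So is $\psi_J$, which is a combination of at most $L_{J+1}+1$ consecutive translates of $\chi_{J+1}$.

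Induction on $J'>J$, using (11), gives for every residue $r$
$$\sum_{\substack{-2^{J'-1}\le m<2^{J'-1}\\ m\equiv r\ (\mathrm{mod}\ N)}}\ \prod_{J<j\le J'}P_j(2^{-j}m)=1.$$
For the terms with $|m|\ge N$ we have $j(m)\le J'$, so the bound in (12) applies to them. Dominated convergence yields $\sum_{m\equiv r}|\Phi_J(m)|^2=1$.

Now split the class of $r$ into two classes modulo $2N$, and use the same identity at level $J+1$. This gives
$$\sum_{m\equiv r}|\Psi_J(m)|^2=1,\qquad\sum_{m\equiv r}\Phi_J(m)\overline{\Psi_J(m)}=0.$$
The first identity is (b). Together these identities show that the $2N$ translates of $\chi_J$ and $\psi_J$ are orthonormal.

Let $V_J$ be the span of the translates of $\chi_J$. The $2N$ functions just considered lie in $V_{J+1}$, and so form a basis of it. The projection of $e^{2\pi imx}$ onto the complexification of $V_J$ has norm $|\Phi_J(m)|$, which tends to $1$ as $J\to\infty$. This proves (a).

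Finally, $q_J(m)=P_{J+1}(\frac m{2N}+\frac12)|\Phi_{J+1}(m)|^2$. If $|m|<N/2-4N^{3/5}$, the first factor is at most $\epsilon_{J+1}$. If $N+4N^{3/5}<|m|\le2N$, the second is at most $P_{J+2}(m/4N)\le\epsilon_{J+2}$. If $|m|>2N$, use (12) at level $J+1$. This proves (c). $\square$

Put $\Omega(m)=N-\operatorname{dist}(m,N\mathbb Z)$. This function is even, $N$-periodic and $1$-Lipschitz, and it equals $|m|$ for $N/2\le|m|\le N$. For a vector $c$ on $\mathbb Z/N\mathbb Z$, write $\tilde c(m)=N^{-1/2}\sum_rc(r)e^{-2\pi imr/N}$.

**Claim 3.5.** *Let $M$ be a power of two with $2\le M\le N/4$. There is a basis $\{c_k\}_{N<k\le2N}$ of $\mathbb R^{\mathbb Z/N\mathbb Z}$ such that each $c_k$ is supported on $2M$ consecutive points and, with an absolute constant,*
$$\sum_{m\bmod N}|\tilde c_k(m)|^2(2\Omega(m)-k)^2\lesssim(N/M)^2 .$$

*Proof.* For $a\in\mathbb Z$ and $0\le b<M$, put $\theta_b=(2b+1)/(4M)$ and $t=r-aM+\frac12$. The vectors
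$$c_{a,b}(r)=\sqrt{2/M}\;1_{\{0<t<2M\}}\sin\Big(\frac{\pi t}{2M}\Big)\cos\big(2\pi\theta_b(t+M/2)\big)$$
form an orthonormal basis of $\ell^2(\mathbb Z)$, the modulated lapped transform [14]. Their periodizations, for $0\le a<N/M$, are therefore a basis of $\mathbb R^{\mathbb Z/N\mathbb Z}$. Label them by $k=2N-bN/M-a$.

Expanding the cosine gives $c_k=z+\bar z$, where $z$ is the sine window multiplied by $(2M)^{-1/2}e^{2\pi i\theta_b(t+M/2)}$. The window, extended by zero, is Lipschitz with constant $\pi/(2M)$. Hence $\|z(\cdot+1)-e^{2\pi i\theta_b}z\|\lesssim1/M$. Also,
$$|e^{2\pi im/N}-e^{2\pi i\theta_b}|\ge4\,\big|\operatorname{dist}(m/N,\mathbb Z)-\theta_b\big|.$$
Parseval's identity now gives
$$\sum_{m\bmod N}|\tilde z(m)|^2\big(\operatorname{dist}(m,N\mathbb Z)-N\theta_b\big)^2\lesssim(N/M)^2.$$
The weight is even in $m$, so the same bound holds for $\bar z$, and hence for $c_k$. It remains to note that
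$$|2\Omega(m)-k|\le2|\operatorname{dist}(m,N\mathbb Z)-N\theta_b|+N/M.\qquad\square$$

*Proof of Theorem 3.3.* For $s>0$ put $\tau_m=(1+4m^2)^{-s/2}$, and let $C_s$ be the multiplier $\tau_m^2$. For $m\ge1$ we have $\lambda_{2m}=\tau_m$ and $\lambda_{2m+1}/\tau_m=1+O(1/m)$. So when $s=\delta+1/2$, the prior $\mu_{e,\delta}$ is equivalent to the stationary Matérn prior $N(0,C_s)$. In particular, (ii) implies (iii).

*(iii) implies (i).* Assumption 2.2 holds by (8). Since $\sigma_k\asymp k^{-s}$, there are $c_1,c_2>0$ with $I_j\subset[c_1e^{j/s},c_2e^{j/s}]$. Put $k_j=\lceil c_1e^{j/s}\rceil$. By (9), $\Lambda_j\lesssim k_j\ell_{k_j}^2$. For large $j$ it follows that
$$\sum_{k_{j-1}<k\le k_j}(k\ell_k)^{-2}\le\frac1{k_{j-1}\ell_{k_j}^2}\lesssim\Lambda_j^{-1}.$$
Lemma 2.4 gives (i).

*(i) implies (ii).* Monotonicity and (i) give
$$\sum_J\frac1{N\ell_{2N}^2}<\infty.\tag{13}$$
In particular $N^{1/2}\ell_{2N}\to\infty$. Choose $J_0$ so that, for $J\ge J_0$, Claim 3.4 applies, its arcs have length at most $\ell_{2N}/2$, $N\ell_{2N}\ge8$, and $4N^{3/5}\le N/4$. Let $M_J$ be the largest power of two not exceeding $N\ell_{2N}/4$.

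Take the translates of $\chi_{J_0}$ as the first $2^{J_0}$ basis functions. For $J\ge J_0$, apply Claim 3.5 with $M=M_J$ and set
$$\phi_k=\sum_{r\bmod N}c_k(r)\,\psi_J(\cdot-r/N),\qquad N<k\le2N.$$
This is a basis of smooth functions. Each $\phi_k$ just defined is supported in an arc of length $2M_J/N+\ell_{2N}/2\le\ell_k$. The first $2^{J_0}$ functions also meet their support constraints, so the basis is $\ell$-local.

For $N<k\le2N$ we have
$$|\hat\phi_k(m)|^2=q_J(m)|\tilde c_k(m)|^2,\qquad\text{and}\qquad\sum_{N<k\le2N}|\tilde c_k(m)|^2=1.\tag{14}$$
We claim that, for every $s>0$ and $\lambda_k=(1+k^2)^{-s/2}$,
$$\sum_k\sum_m|\hat\phi_k(m)|^2\Big(\frac{\lambda_k}{\tau_m}-1\Big)^2<\infty.\tag{15}$$
The first $2^{J_0}$ functions contribute a finite amount because they are smooth. Consider the block $N<k\le2N$. Since $|\lambda_k/\tau_m-1|\le\tau_m^{-1}$, the frequencies outside $B_J$ contribute $O(1/N)$, by (14) and Claim 3.4(c).

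For $m\in B_J$, both $|m|$ and $k$ are of order $N$. Thus
$$\Big(\frac{\lambda_k}{\tau_m}-1\Big)^2\lesssim\frac{(2|m|-k)^2}{N^2}\lesssim\frac{(|m|-\Omega(m))^2}{N^2}+\frac{(2\Omega(m)-k)^2}{N^2}.$$
The difference $|m|-\Omega(m)$ vanishes on $B_J$ except at $O(N^{3/5})$ points, where it is $O(N^{3/5})$. By (14) and $q_J\le1$, the first term contributes $O(N^{9/5-2})$.

For the second term, sum over each residue class using Claim 3.4(b), and then apply Claim 3.5. Each $k$ contributes $O(M_J^{-2})$. The whole block therefore contributes
$$O\big(N^{-1/5}+NM_J^{-2}\big)=O\Big(N^{-1/5}+\frac1{N\ell_{2N}^2}\Big).$$
By (13), this proves (15).

Let $R_s=\sum\lambda_k^2\phi_k\otimes\phi_k$ and define $A_s\phi_k=\lambda_kC_s^{-1/2}\phi_k$. Statement (15) says that $A_s-I$ is Hilbert–Schmidt. Since $R_s^{1/2}=C_s^{1/2}A_s$, the operator $A_s$ is injective, and it is invertible by the Fredholm alternative. Hence $R_s=C_s^{1/2}A_sA_s^*C_s^{1/2}$ has the form (2). This proves (ii) for every $\delta>0$.

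The identity $R_s^{1/2}=C_s^{1/2}A_s$ also gives (10) for $t=s$, and its adjoint gives (10) for $t=-s$. The case $t=0$ is Parseval's identity. $\square$

### 3.4. Posteriors

A posterior in (1) is absolutely continuous with respect to its prior. In the situation of Theorem 3.2, the two posteriors are therefore mutually singular at every noise level. Moreover, the posterior of a stationary Gaussian prior is singular to every product measure on such a basis. Every mean-field approximation in all of those coordinates thus has infinite Kullback–Leibler divergence from it.

The bases constructed above behave quite differently.

**Corollary 3.6.** *Assume (i) of Theorem 3.3, and let $\{\phi_k\}$ be the basis constructed there. Let $G$ be a real convolution on $\mathbb T$ whose multiplier has modulus $\asymp(1+|m|)^{-\alpha}$, with $\alpha>0$. Put $\mu=\mu_{\phi,\delta}$ and $\nu=\mu_{e,\delta}$. Then:*

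(a) *Condition (4) holds.*

(b) *If the true solution $u_0$ is drawn from $\nu$, then $\|\mu_n^y-\nu_n^y\|_{TV}\to0$ in probability.*

(c) *If $u_0$ is fixed and $\|u_0\|_\gamma<\infty$ for some $\gamma>0$, then*
$$\mathbb E_{u_0}\int\|u-u_0\|^2\,d\mu_n^y(u)=O\big(n^{-2\min(\gamma,\delta)/(2\alpha+2\delta+1)}\big).$$

*Proof.* Part (a) follows from (10) with $t=\alpha$.

Part (b) is the merging argument of [3]. Let $f=d\mu/d\nu>0$, and realize the data as $y_n=Gu_0+n^{-1}(Z_1+\dots+Z_n)$ with independent white noises $Z_j$. Since $G$ is injective, the sequence $(y_n)$ determines $u_0$. The martingale $f_n=\int f\,d\nu_n^{y_n}$ therefore converges to $f(u_0)>0$ in $L^1$. The variable
$$2f_n\|\mu_n^{y_n}-\nu_n^{y_n}\|_{TV}=\int|f-f_n|\,d\nu_n^{y_n}$$
has expectation $\mathbb E|f(u_0)-f_n|\to0$, which proves (b).

Given (10), part (c) is the usual Hilbert scale estimate (compare [9]). Let $R$ be the prior covariance, $\Sigma=(R^{-1}+nG^*G)^{-1}$ the posterior covariance, and $k_n=\lceil n^{1/(2s+2\alpha)}\rceil$. By (10) with $t=-\alpha$, we have $\Sigma\lesssim\operatorname{diag}((k^{2s}+nk^{-2\alpha})^{-1})$ in the basis $\{\phi_k\}$. Thus $\operatorname{tr}\Sigma\lesssim k_n^{-2\delta}$ and $\|\Sigma\|\lesssim k_n^{-2s}$. The posterior mean has covariance $n\Sigma G^*G\Sigma\le\Sigma$.

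Write $u_0=u'+u''$, where $u'$ consists of the first $k_n$ coordinates. The bias is $-\Sigma R^{-1}u'+n\Sigma G^*Gu''-u''$. Its norm is at most
$$\|\Sigma\|^{1/2}\big(\|R^{-1/2}u'\|+\sqrt n\,\|Gu''\|\big)+\|u''\|\lesssim k_n^{-\min(\gamma,s)},$$
again by (10). Adding the squared bias and the two variance terms proves (c). $\square$
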